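# Policies Are Harder than Values in $L_\infty$-Constrained S-Rectangular Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast Bellman operator for $L_\infty$-constrained S-rectangular robust Markov decision processes reads all $S^2A$ nominal transition probabilities in every sweep. This paper determines how much of that work can be avoided by sampling transitions instead. Fix the discount factor and a sufficiently small accuracy, and let the budget satisfy $C/S\le\kappa\le A/C$, with $S,A\ge C$ for an absolute constant $C$. Up to logarithmic factors, we show that a near-optimal policy requires $S\min\{A^2/\kappa,\,A+\kappa S^2\}$ samples, while the optimal value function requires only $S\min\{A/\kappa,\,A+S\}$. Both rates are attained. At $\kappa=A/S$ they are $S^2A$ and $S^2$, so sampling saves a factor of $A$ for the value and at most logarithmic factors for the policy. The extra cost comes from writing the policy down: a planner that keeps the simulator can act near-optimally with about $S$ samples per decision at this budget.

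## 1 Introduction

Robust Markov decision processes (RMDPs) protect a policy against errors in the transition probabilities by letting an adversary, called nature, choose them from an ambiguity set. In an S-rectangular set, the actions of a state share one budget. Nature must divide this budget before it sees the action, so optimal policies may have to randomize (Wiesemann, Kuhn, and Rustem, 2013).

Behzadian, Petrik, and Ho (2021) study the set in which the $L_\infty$ deviations of the actions sum to at most $\kappa$. Their homotopy and bisection methods evaluate the Bellman operator in $\mathcal O(SA\log(SA))$ time per state. This is nearly linear in the size of the nominal kernel, so a substantial improvement must avoid reading the kernel. Sampling is the standard way to do so. At a fixed accuracy and discount factor, $\tilde{\mathcal O}(SA)$ sampled transitions suffice for ordinary MDPs (Azar, Munos, and Kappen, 2013) and for SA-rectangular $L_1$ sets (Shi et al., 2023).

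Our main contribution is to determine, up to logarithms, what sampling achieves for S-rectangular $L_\infty$ sets at a fixed accuracy and discount factor. The answer depends on the required output. Define

$$\Phi_{\rm val}=\min\{A/\kappa,\;A+S\},\qquad \Phi_{\rm pol}=\min\{A^2/\kappa,\;A+\kappa S^2\}.$$

| Output | Sufficient | Necessary | Order at $\kappa=A/S$ |
|---|---|---|---|
| Value function | $\tilde{\mathcal O}(S\Phi_{\rm val})$ | $\Omega(S\Phi_{\rm val}/\log S)$ | $S^2$ |
| Policy | $\tilde{\mathcal O}(S\Phi_{\rm pol})$ | $\Omega(S\Phi_{\rm pol}/\log S)$ | $S^2A$ |
| One action, after computing values | $\tilde{\mathcal O}(\Phi_{\rm val})$ expected | not studied | $S$ |

*Table 1: Numbers of samples for fixed discount $\gamma$ and accuracy $\epsilon$. The upper bounds assume $1/S\le\kappa\le A$. The lower bounds assume $\epsilon\le\gamma/4$, $S,A\ge C$, and $C/S\le\kappa\le A/C$.*

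The policy lower bound shows that no method that accesses the kernel only through samples can beat the $S^2A$ worst-case cost by more than a logarithmic factor. This holds even at constant accuracy and with adaptive sampling. The value algorithm, in contrast, runs in $\tilde{\mathcal O}(S(S+A))$ time. The range of budgets is natural: far below $1/S$ the RMDP is essentially nominal, and above $A$ the nominal kernel is irrelevant.

Earlier fast algorithms for these and related sets work with the full kernel (Ho, Petrik, and Wiesemann, 2018, 2026; Asadi et al., 2026). Sample bounds for S-rectangular RMDPs are known for $L_1$ and divergence budgets (Yang, Zhang, and Zhang, 2022; Li, Wang, and Si, 2025). Bounds have also been stated for a single $L_p$ norm on the whole action-by-state block (Clavier, Le Pennec, and Geist, 2024; Clavier et al., 2024). These sets differ from the sum of $L_\infty$ norms considered here. The lower bounds in this line of work are linear in $SA$, and we know of none that separates values from policies.

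Several of our tools are borrowed. The response of a single action contains the total variation distance to a uniform distribution. Estimating that distance is known to take about $S/\log S$ samples (Valiant and Valiant, 2011; Jiao, Han, and Weissman, 2018), and Lemma 4.1 is a version of the moment-matching argument from that literature (see also Wu and Yang, 2019). Our sampling schedule resembles Levin's work-investment strategy (Goldreich, 2014). A gap between estimating a value and finding a policy was shown for linear contextual bandits by Kong, Valiant, and Brunskill (2020). The new element here is the effect of the shared budget, which makes the value an aggregate over actions but forces a policy to identify many of them.

The paper is organized as follows. Section 2 defines the model. Section 3 gives the algorithms, and Section 4 gives the lower bounds. All proofs are in Appendix A.

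*Notation:* $\Delta^X$ is the probability simplex over $X$, $x_+=\max\{x,0\}$, and $H=1/(1-\gamma)$. The symbol $\tilde{\mathcal O}$ hides factors polynomial in $H$, in the inverse accuracy, and in $\log(SA/\delta)$, where $\delta$ is the failure probability. The symbols $\mathcal O$ and $\Omega$ hide absolute constants only.

## 2 Preliminaries: Robust MDPs

An RMDP has states $\mathcal S=\{1,\dots,S\}$, actions $\mathcal A=\{1,\dots,A\}$, rewards $r_{s,a}\in[0,1]$, a discount factor $\gamma\in(0,1)$, and nominal probabilities $\bar p_{s,a}\in\Delta^S$. In state $s$, nature may choose any $p_{s,a}\in\Delta^S$ with $\sum_a\|p_{s,a}-\bar p_{s,a}\|_\infty\le\kappa$. As in Behzadian, Petrik, and Ho (2021), the *response function* is

$$q_{s,a}(\xi,v)=\min\{r_{s,a}+\gamma\,p^{\mathsf T}v \;:\; p\in\Delta^S,\ \|p-\bar p_{s,a}\|_\infty\le\xi\}.$$

We usually fix $s$ and $v\in[0,H]^S$ and write $q_a(\xi)$. This function is piecewise linear, convex, and non-increasing. It takes values in $[0,H]$ and equals $r_a+\gamma\min_i v_i$ for $\xi\ge1$.

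For $B\subseteq\mathcal A$ and $d\in\Delta^B$, minimize over allocations $\xi\ge0$ with $\sum_{a\in B}\xi_a\le\kappa$ to define

$$V_d(\kappa)=\min_\xi\sum_{a\in B}d_a\,q_a(\xi_a),\qquad V_B(\kappa)=\max_{d\in\Delta^B}V_d(\kappa)=\min_\xi\max_{a\in B}q_a(\xi_a).$$

The last equality is the minimax theorem. The Bellman operators are $(\mathfrak T^\pi v)_s=V_{\pi_s}(\kappa)$ and $(\mathfrak Tv)_s=V_{\mathcal A}(\kappa)$. They are monotone $\gamma$-contractions. Their fixed points are the robust value $v^\pi$ of a stationary randomized policy $\pi$ and the optimal value $v^\star$ (Wiesemann, Kuhn, and Rustem, 2013). For an initial distribution $p_0$, the robust returns are $\rho(\pi)=p_0^{\mathsf T}v^\pi$ and $\rho^\star=p_0^{\mathsf T}v^\star$.

We also use the inverse formulation of Ho, Petrik, and Wiesemann (2018). Let $u_0=\max_{a\in B}q_a(1)$, which is known without sampling. For $u\ge u_0$, let $g_a(u)=\min\{\xi\ge0:q_a(\xi)\le u\}\in[0,1]$ and $G(u)=\sum_{a\in B}g_a(u)$. Then $G$ is convex and non-increasing, $V_B(\kappa)\ge u_0$, and

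$$V_B(\kappa)\le u\iff G(u)\le\kappa\qquad(u\ge u_0).\tag{1}$$

Algorithms know everything except $\bar p$. They access $\bar p$ only through a *generative model*, which returns an independent sample of $\bar p_{s,a}$ for any requested pair in unit time. Requests may be adaptive.

## 3 Computing Values and Policies from Samples

Throughout this section, $1/S\le\kappa\le A$. Section 3.1 shows how to estimate response functions. Section 3.2 uses these estimates to compute values, and Section 3.3 turns to policies.

### 3.1 Properties of the Response Function

The first lemma writes the greedy solution of Givan, Leach, and Dean (2000) as a formula.

**Lemma 3.1.** *Let $U_t=\{i:v_i>t\}$. Then*

$$q_a(\xi)=r_a+\gamma\int_0^H\max\Big\{\sum_{i\in U_t}(\bar p_{a,i}-\xi)_+,\ \ \bar p_a(U_t)-\xi\,(S-|U_t|)\Big\}\,dt .$$

At most $1/\xi$ probabilities exceed $\xi$. The response is therefore cheaper to estimate at larger budgets.

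**Lemma 3.2.** *Let $\xi_0>0$ and $\eta,\delta\in(0,1)$. Let $\hat q_a$ be the response function of the empirical distribution of $n$ samples. For some $n=\mathcal O(\eta^{-2}(\min\{S,1/\xi_0\}+\log(2/\delta)))$, with probability at least $1-\delta$,*

$$\sup_{\xi\ge\xi_0}|\hat q_a(\xi)-q_a(\xi)|\le\eta H.$$

Only about $\kappa S$ actions can receive enough budget to matter. To *screen* the actions, estimate every nominal value $q_a(0)$ to within $\eta H$ by a sample mean. Then let $B$ consist of the $\min\{A,\lceil\kappa S/\eta\rceil\}$ actions with the largest estimates. Screening takes $\tilde{\mathcal O}(A)$ samples.

**Lemma 3.3.** *(i) For $V\in\{V_d,V_B\}$ and every budget $k>0$, we have $0\le V(k)-V((1+\eta)k)\le\eta H$. (ii) If the screening estimates are accurate, then $V_{\mathcal A}(\kappa)-3\eta H\le V_B(\kappa)\le V_{\mathcal A}(\kappa)$.*

### 3.2 Quantile Algorithm

The number $G(u)$ is the total length of the set $\{(a,\xi)\in B\times[0,1]:q_a(\xi)>u\}$. By (1), the Bellman value is thus a quantile of $q_a(\xi)$ at a random point $(a,\xi)$. About $|B|/\kappa$ points locate this quantile. A point costs about $1/\xi$ samples, so the average cost of a point is only logarithmic.

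**Algorithm 1** (Bellman value at one state). *Input:* $v$, $\eta\le1/8$, $\delta$.

1. If $A/\kappa\le A+S$, let $B=\mathcal A$. Otherwise obtain $B$ by screening, with failure probability $\delta/3$. Let $m=|B|$.
2. Let $L=\lceil C_1\eta^{-2}\log(2/\delta)\rceil$ for a large absolute constant $C_1$, and let $M=\lceil Lm/\kappa\rceil$.
3. For $j=1,\dots,M$, draw $a_j$ uniformly from $B$. Use Lemma 3.2 to estimate $q_{a_j}(j/M)$ to within $\eta H$, with failure probability $\delta/(3M)$.
4. Return $\hat u$, the maximum of $u_0$ and the $L$-th largest estimate.

**Lemma 3.4.** *Algorithm 1 uses $\tilde{\mathcal O}(\Phi_{\rm val})$ samples. With probability at least $1-\delta$, both $|\hat u-V_B(\kappa)|\le3\eta H$ and $V_B(\kappa)\ge(\mathfrak Tv)_s-3\eta H$.*

Running value iteration with Algorithm 1 gives the first main result.

**Theorem 3.5.** *Let $1/S\le\kappa\le A$ and $\epsilon,\delta\in(0,1)$. There is an algorithm that, with probability at least $1-\delta$, returns $\hat v$ with $\|\hat v-v^\star\|_\infty\le\epsilon$. It uses $\tilde{\mathcal O}(S\Phi_{\rm val})$ samples and $\tilde{\mathcal O}(S(S+A))$ time.*

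### 3.3 Policies and Actions

To write down a policy, we estimate the response function of every screened action.

**Theorem 3.6.** *Under the assumptions of Theorem 3.5, $\tilde{\mathcal O}(S\Phi_{\rm pol})$ samples suffice to return, with probability at least $1-\delta$, a policy $\pi$ with $\|v^\star-v^\pi\|_\infty\le\epsilon$.*

Drawing one action from a near-optimal policy is much cheaper. The following procedure samples a point $(a,x)$ whose response is close to the Bellman value and returns its action.

**Algorithm 2** (One action at one state). *Input:* $v$, $\eta$, and $B,\hat u$ from Algorithm 1.

1. Let $R=3m/(\eta^2\kappa)$, $\Lambda=2\log R$, $\sigma=\eta H/\Lambda$, and $\tau=1/(R\Lambda)$. Let $u=\hat u-4\eta H$ and $\varphi(t)=e^{-|t-u|/\sigma}$.
2. If $u<u_0+\eta H$, return an action of $B$ with the largest reward.
3. Draw $(a,x)$ uniformly from $B\times[0,1]$. If $x\ge\tau$, compute an estimate $\hat y$ of $q_a(x)$ to within $\eta\sigma$, with failure probability $\tau$, and return $a$ with probability $\varphi(\hat y)$.
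4. If no action was returned, repeat step 3.

As in sparse sampling (Kearns, Mansour, and Ng, 2002), the procedure defines a stationary policy, namely the law of its output. Its fresh samples serve as the agent's private randomness.

**Theorem 3.7.** *Under the assumptions of Theorem 3.5, a preprocessing phase with $\tilde{\mathcal O}(S\Phi_{\rm val})$ samples achieves the following with probability at least $1-\delta$. At every state, Algorithm 2 uses $\tilde{\mathcal O}(\Phi_{\rm val})$ samples in expectation. The laws of its outputs form a policy $\pi$ with $\|v^\star-v^\pi\|_\infty\le\epsilon$.*

## 4 Lower Bounds on the Number of Samples

This section shows that Theorems 3.5 and 3.6 are tight up to logarithms for fixed $\gamma$ and $\epsilon\le\gamma/4$. We use the constants $\alpha=1/100$ and $b=16/\alpha^3$.

To see the idea, compare an action that is uniform on $K$ rewarding states with one that is uniform on $K/b$ of them. A budget of $1/K$ removes all the reward of the first action but only a $1/b$ fraction of the reward of the second. Call these actions *bad* and *good*. Nature can also destroy a few good actions by concentrating its budget. The agent must therefore randomize over many good actions, and it must know which ones they are. The value depends only on how many there are.

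### 4.1 Indistinguishable Actions

The two actions above can be told apart by counting repeated samples. The next lemma perturbs them so that no test with few samples succeeds.

**Lemma 4.1.** *There are absolute constants $c>0$ and $K_0$ such that, for every $K\ge K_0$, there are priors $\Pi_0,\Pi_1$ on $\Delta^K$ with the following properties.*

1. *Under $\Pi_0$, the coordinates with $p_i\le2/K$ always have total mass at least $1-\alpha$.*
2. *Under $\Pi_1$, the coordinates with $b/(2K)\le p_i\le2b/K$ always have total mass at least $1-\alpha$.*
3. *The laws of $n=\lfloor cK/\log K\rfloor$ independent samples from $p\sim\Pi_0$ and from $p\sim\Pi_1$ are within total variation distance $\alpha^3$.*

The following lemma handles adaptive sampling. Consider independent *sources*, each of which is good with probability $\theta$ and bad otherwise. A good source has a distribution drawn from $\Pi_1$, and a bad source has one drawn from $\Pi_0$.

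**Lemma 4.2.** *Let $\Pi_0,\Pi_1$ be any priors whose $n$-sample laws are within total variation distance $\alpha^3$. Let an algorithm draw at most $N$ samples from $I$ sources. One can define a random set of exposed sources, and a view that determines this set and the algorithm's output, so that:*

1. *The expected number of exposed sources is at most $\alpha^3I+N/(n+1)$.*
2. *Given the view, each unexposed source is good with probability $\theta$.*
3. *In any fixed set of sources, the expected number of exposed good sources is $\theta$ times the expected number of exposed sources.*

### 4.2 Lower Bounds for Policies and Values

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds for all $\gamma\in(0,1)$, $\epsilon\le\gamma/4$, $S,A\ge C$, and $C/S\le\kappa\le A/C$. Consider an algorithm that draws at most $N$ samples and succeeds with probability at least $2/3$ on every RMDP with these parameters.*

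1. *If success means returning a policy $\pi$ with $\rho^\star-\rho(\pi)\le\epsilon$, then $N=\Omega(S\Phi_{\rm pol}/\log S)$.*
2. *If success means returning $\hat v$ with $\|\hat v-v^\star\|_\infty\le\epsilon$, then $N=\Omega(S\Phi_{\rm val}/\log S)$.*

The first statement needs only near-optimality from the initial distribution, which is weaker than the guarantee of Theorem 3.6. It is consistent with Theorem 3.7 because the planner never computes its own action probabilities.

At $\kappa=A/S$, we have $\Phi_{\rm pol}=SA$ and $\Phi_{\rm val}=S$. This gives the separation.

**Corollary 4.4.** *Fix $\gamma$ and $\epsilon\le\gamma/4$, and let $S,A\ge C$ and $\kappa=A/S$. The optimal value function can be estimated from $\tilde{\mathcal O}(S^2)$ samples, whereas an $\epsilon$-optimal policy requires $\Omega(S^2A/\log S)$ samples.*

## 5 Conclusion

At a fixed accuracy and discount factor, sampling cannot reduce the worst-case $S^2A$ cost of finding a policy in an $L_\infty$-constrained S-rectangular RMDP by more than logarithmic factors. It does reduce the cost of computing values to $\tilde{\mathcal O}(S(S+A))$. The lower bounds concern access through samples and do not cover algorithms that can also look up nominal probabilities. The exact logarithmic factors and the optimal dependence on $\epsilon$ and $H$ remain open.

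## A Technical Results and Proofs

### A.1 Proofs of Results in Section 3

*Proof of Lemma 3.1.* Drop the subscript $a$. We have $p^{\mathsf T}v=\int_0^Hp(U_t)\,dt$. For every feasible $p$, the mass $p(U_t)$ is at least each of the two terms in the maximum.

Now start from $p_i=(\bar p_i-\xi)_+$. In increasing order of $v_i$, raise each $p_i$ to $\bar p_i+\xi$, stopping when the total mass is one. For each $t$, either no state of $U_t$ was raised, or every state outside $U_t$ was raised fully. The first term equals $p(U_t)$ in the first case, and the second term does in the second case. ∎

*Proof of Lemma 3.2.* Let $\hat p$ be the empirical distribution, and define

$$Z=\sum_i\big|(\hat p_i-\xi_0)_+-(\bar p_i-\xi_0)_+\big|+\frac1H\int_0^H|\hat p(U_t)-\bar p(U_t)|\,dt.$$

For $\xi\ge\xi_0$, the quantity $(x-\xi)_+$ is a 1-Lipschitz function of $(x-\xi_0)_+$. Lemma 3.1 therefore bounds the supremum by $HZ$.

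The second term of $Z$ has mean at most $1/(2\sqrt n)$. The $i$-th summand of the first term has mean at most $\sqrt{\bar p_i/n}$, so that term has mean at most $\sqrt{S/n}$.

For a bound in terms of $\xi_0$, split the coordinates. At most $2/\xi_0$ of them have $\bar p_i\ge\xi_0/2$, and these contribute at most $\sqrt{2/(n\xi_0)}$ in expectation. For the others, the inequality $(x-y)_+\le x^2/(4y)$ for $y>0$ gives $(\hat p_i-\xi_0)_+\le(\hat p_i-\bar p_i)^2/(2\xi_0)$. They contribute at most $1/(2n\xi_0)$.

Thus $\mathbb EZ\le\eta/2$ for a suitable $n$ of the stated order. Changing one sample changes $Z$ by at most $3/n$, so McDiarmid's inequality completes the proof. ∎

*Proof of Lemma 3.3.* (i) The function $V$ is convex and non-increasing, with values in $[0,H]$. The claim follows from

$$V(k)\le\frac{\eta}{1+\eta}V(0)+\frac1{1+\eta}V((1+\eta)k).$$

(ii) The upper bound is immediate. Suppose $B\ne\mathcal A$, and let $\xi$ attain $\min_\xi\max_{a\in B}q_a(\xi_a)$. Some $a\in B$ has $\xi_a\le\kappa/|B|\le\eta/S$. For every $a'\notin B$,

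$$V_B(\kappa)\ge q_a(\xi_a)\ge q_a(0)-HS\xi_a\ge q_{a'}(0)-3\eta H.$$

Extending $\xi$ by zeros gives $V_{\mathcal A}(\kappa)\le V_B(\kappa)+3\eta H$. ∎

*Proof of Lemma 3.4.* The bound on $V_B(\kappa)$ follows from Lemma 3.3(ii). In both branches of step 1, $m\ge\kappa$. Hence $M\ge L$ and $L\le M\kappa/m\le L+1$.

Let $y_j=q_{a_j}(j/M)$, and let $N(u)$ count the indices with $y_j>u$. For $u\ge u_0$, we have $y_j>u$ exactly when $j/M<g_{a_j}(u)$. So $N(u)$ is a sum of independent indicators with

$$MG(u)/m-1\le\mathbb EN(u)\le MG(u)/m.$$

Let $u^+=V_B(\kappa/(1+\eta))$. Then $u_0\le u^+\le V_B(\kappa)+\eta H$. By (1),

$$\mathbb EN(u^+)\le(L+1)/(1+\eta)\le(1-\eta/4)L.$$

A Chernoff bound gives $N(u^+)<L$ except with probability $\delta/6$.

Let $u^-=V_B(\kappa)-2\eta H$, which is less than $V_B((1+\eta)\kappa)$ by Lemma 3.3(i). If $u^-\ge u_0$, then (1) gives $G(u^-)>(1+\eta)\kappa$, so $\mathbb EN(u^-)\ge(1+\eta/2)L$. In that case $N(u^-)\ge L$ except with probability $\delta/6$.

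On these events, the maximum of $u_0$ and the $L$-th largest $y_j$ lies in $[u^-,u^+]$. Replacing the $y_j$ by their estimates moves it by at most $\eta H$.

By Lemma 3.2, the number of samples in step 3 is

$$\sum_{j\le M}\mathcal O\big(\eta^{-2}(M/j+\log(M/\delta))\big)=\tilde{\mathcal O}(m/\kappa).$$

Without screening, $m/\kappa=\Phi_{\rm val}$. With screening, $m/\kappa\le2S/\eta$ and $\Phi_{\rm val}=A+S$, which also covers the cost of screening. ∎

*Proof of Theorem 3.5.* Start from $v=0$ and apply Algorithm 1 at every state for $T=\lceil H\log(2H/\epsilon)\rceil$ rounds. Use fresh samples, $\eta=\epsilon/(12H^2)$, and failure probability $\delta/(ST)$ per call. The iterates stay in $[0,H]^S$. With probability at least $1-\delta$, every update has error at most $6\eta H$. The final error is then at most $\gamma^TH+6\eta H^2\le\epsilon$.

For the running time, sort $v$ once per round. To evaluate a response from $n$ samples, use the greedy solution in the proof of Lemma 3.1. It frees mass at most $n\xi$, and each fully raised state absorbs at least $\xi$. It thus touches $\mathcal O(n)$ states. The total time is $\tilde{\mathcal O}(SA+S\Phi_{\rm val})$. ∎

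The next two proofs use a standard consequence of contraction. If $\mathfrak T^\pi v\ge\mathfrak Tv-\zeta\mathbf 1$, then $\|\mathfrak T^\pi v^\star-v^\star\|_\infty\le2\|v-v^\star\|_\infty+\zeta$, and so

$$\|v^\star-v^\pi\|_\infty\le H\,(2\|v-v^\star\|_\infty+\zeta).\tag{2}$$

In both proofs, we first compute $v$ with $\|v-v^\star\|_\infty\le\epsilon/(4H)$ by Theorem 3.5. We set $\eta=\epsilon/(34H^2)$ and divide $\delta$ among the states and phases. By (2), it then suffices to obtain $\zeta\le17\eta H$.

*Proof of Theorem 3.6.* At each state, screen the actions, and let $m=|B|$ and $\xi_0=\eta\kappa/m$. Apply Lemma 3.2 to every action in $B$. Choose $d\in\Delta^B$ to maximize

$$\hat V_d=\min\Big\{\sum_{a\in B}d_a\,\hat q_a(\xi_0+\xi_a):\xi\ge0,\ \sum_{a\in B}\xi_a\le\kappa\Big\}.$$

With $q_a$ in place of $\hat q_a$, this quantity lies between $V_d((1+\eta)\kappa)$ and $V_d(\kappa)$. Hence $-2\eta H\le\hat V_d-V_d(\kappa)\le\eta H$ for all $d$. The chosen $d$ satisfies

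$$V_d(\kappa)\ge V_B(\kappa)-3\eta H\ge(\mathfrak Tv)_s-6\eta H.$$

Since $m\le\min\{A,2\kappa S/\eta\}$, the cost per state is $\tilde{\mathcal O}(A+\min\{A^2/\kappa,\kappa S^2\})$. This is $\tilde{\mathcal O}(\Phi_{\rm pol})$ because $A\le A^2/\kappa$. The cost of computing $v$ is covered because $\Phi_{\rm val}\le\Phi_{\rm pol}$ for $\kappa\ge1/S$. ∎

*Proof of Theorem 3.7.* Run Algorithm 1 once more at each state, and condition on the conclusions of Lemma 3.4. Write $V=V_B(\kappa)$, so that $V-7\eta H\le u\le V-\eta H$. It suffices to show that the law $\hat d$ of the returned action satisfies $V_{\hat d}(\kappa)\ge V-14\eta H$.

If step 2 returns an action, that action guarantees $u_0\ge V-8\eta H$. Otherwise $[u-\eta H,u+\eta H]\subseteq[u_0,V]$. Outside this interval, $\varphi\le e^{-\Lambda}=R^{-2}\le\tau$. Define the ideal weights and policy by

$$w_a=\int_0^1\varphi(q_a(x))\,dx,\qquad W=\sum_{a\in B}w_a,\qquad d=w/W.$$

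*The total weight is large.* The function $G$ is convex, with $G(H)=0$ and $G(u)>\kappa$ by (1). Hence $G(u-\sigma)-G(u)\ge\kappa\sigma/H$. This difference is the length of the set of points $(a,x)$ with $u-\sigma<q_a(x)\le u$, and on that set $\varphi\ge1/3$. Thus $W\ge\kappa\sigma/(3H)=m\tau/\eta$, that is,

$$m\tau\le\eta W.\tag{3}$$

*The ideal policy is near-optimal.* Fix an allocation $\xi$ of nature. Convexity gives $q_a(\xi_a)\ge q_a(x)-|q_a'(x)|(\xi_a-x)$ for almost every $x$. Multiply by $\varphi(q_a(x))$, integrate, and substitute $t=q_a(x)$ in the last term:

$$\sum_aw_a\,q_a(\xi_a)\ge\sum_a\int_0^1\varphi(q_a(x))\,q_a(x)\,dx-\int_0^H\varphi(t)\,E(t)\,dt,$$

where

$$E(t)=\sum_{a:\,q_a(1)\le t\le q_a(0)}(\xi_a-g_a(t))$$

and $g_a(t)=\min\{x\ge0:q_a(x)\le t\}$.

The first term on the right is at least $(u-\eta H)W-m\tau H$. For the second, note that $E(t)\le\kappa\le m$ for all $t$. For $t\in[u_0,V)$, every action omitted from the sum has $g_a(t)=0$, so $E(t)\le\kappa-G(t)<0$. The second integral is therefore at most $m\tau H$. By (3),

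$$V_d(\kappa)\ge u-3\eta H\ge V-10\eta H.$$

*The sampler is close to the ideal policy.* Let $\hat w_a/m$ be the probability that one pass of step 3 returns $a$. An accurate estimate changes $\varphi$ by a factor in $[e^{-\eta},e^\eta]$. The points with $x<\tau$ and the failed estimates add an error of at most $2m\tau$. Hence

$$\|\hat w-w\|_1\le2\eta W+2m\tau\le4\eta W.$$

It follows that $\|\hat d-d\|_1\le8\eta$. Since responses lie in $[0,H]$, this gives $V_{\hat d}(\kappa)\ge V_d(\kappa)-4\eta H\ge V-14\eta H$.

Finally, the expected number of passes is at most $2m/W\le6\Lambda m/(\eta\kappa)$. By Lemma 3.2, the expected cost of a pass is

$$\int_\tau^1\mathcal O\big(\Lambda^2\eta^{-4}(1/x+\log(2/\tau))\big)\,dx=\tilde{\mathcal O}(1).$$

Wald's identity bounds the expected total by $\tilde{\mathcal O}(m/\kappa)=\tilde{\mathcal O}(\Phi_{\rm val})$. ∎

### A.2 Proofs of Results in Section 4

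*Proof of Lemma 4.1.* Let $D=\lceil2\log_2K\rceil$ and $\beta=28b/\alpha$. Take the nodes $x_0=b$ and $x_j=\beta j^2$ for $j=1,\dots,D$. Let $\ell_j$ be the values at $1$ of their Lagrange basis polynomials. Then $f(1)=\sum_{j=0}^D\ell_jf(x_j)$ for every polynomial $f$ of degree at most $D$. We have $\ell_0>0$, and for $j\ge1$,

$$|\ell_j|\le\frac{b}{\beta j^2-b}\prod_{\substack{1\le i\le D\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{b}{\beta j^2-b}\cdot\frac{2\,(D!)^2}{(D-j)!\,(D+j)!}\le\frac{4b}{\beta j^2}.$$

Hence $\sum_{j\ge1}|\ell_j|\le\alpha/4$. The two measures

$$\delta_1+\sum_{j\ge1}(-\ell_j)_+\,\delta_{x_j}\qquad\text{and}\qquad\ell_0\,\delta_b+\sum_{j\ge1}(\ell_j)_+\,\delta_{x_j}$$

have equal moments of orders $0,\dots,D$ and total mass at least one. Normalize them to probability measures $\nu_0$ and $\nu_1$. Each puts mass at least $1-\alpha/4$ on its *main node*, which is $1$ for $\nu_0$ and $b$ for $\nu_1$.

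For $\nu\in\{\nu_0,\nu_1\}$, let $X$ equal each node $x\ge1$ with probability $\nu(\{x\})/x$, and let it equal zero otherwise. Then $\mathbb EX=1$, $X\le\beta D^2$, and $\mathbb EX^2\le\beta D^2$. The two versions of $X$ have equal moments up to order $D+1$. Values other than the main node contribute at most $\alpha/4$ to $\mathbb EX$.

Draw independent copies $X_1,\dots,X_K$, and let $p_i=X_i/\sum_jX_j$, with an arbitrary $p$ if the sum is zero. By Chebyshev's inequality, with probability $1-o(1)$ as $K\to\infty$, the sum lies in $[K/2,2K]$ and the non-main values contribute at most $\alpha K/2$ to it. Let $\Pi_0$ and $\Pi_1$ be the laws of $p$ conditioned on this event. Properties 1 and 2 follow. Conditioning changes each law by $o(1)$, so we may ignore it when proving property 3.

Let $\lambda=1/(12\beta D)$. Given the $X_i$, draw independent counts $N_i\sim\mathrm{Poisson}(\lambda X_i)$. Then

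$$\mathbb P(N_i=j)=\sum_{k\ge0}\frac{(-1)^k\,\mathbb E(\lambda X)^{j+k}}{j!\,k!},\qquad 0\le\lambda X\le D/12.$$

Terms with $j+k\le D+1$ agree under the two priors. The $L_1$ distance between the two laws of $N_i$ is therefore at most

$$\sum_{l\ge D+2}\frac{2^l(D/12)^l}{l!}\le\sum_{l\ge D+2}\Big(\frac{eD}{6l}\Big)^l\le2^{-D}\le K^{-2}.$$

So the two laws of the count vector are within distance $1/K$.

The total count has mean $\lambda K$ and variance at most $\lambda K(1+D/12)$. It is thus at least $\lambda K/2$ with probability $1-o(1)$. Given the $X_i$ and the total, listing the counted symbols in random order produces independent samples from $p$. Keeping the first $n\le\lambda K/2$ of them shows that the two $n$-sample laws are within distance $o(1)$. Since $\lambda=\Omega(1/\log K)$, property 3 holds for suitable $c$ and $K_0$. ∎

*Proof of Lemma 4.2.* Give each source an infinite stream of samples. The law of its first $n$ samples, given its type $\omega\in\{0,1\}$, can be written as $(1-\alpha^3)Q+\alpha^3Q_\omega$, where $Q$ does not depend on $\omega$.

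Generate each source as follows. Draw its type and an independent coin with heads probability $\alpha^3$. Draw the first $n$ samples from $Q_\omega$ on heads and from $Q$ on tails. Then draw its distribution and the rest of its stream from the correct conditional law.

A source is exposed at the start if its coin is heads. Otherwise it is exposed when its $(n+1)$-st sample is requested. The view consists of the algorithm's random seed, all coins, the first $n$ samples of the tails sources, and all data of the exposed sources. It determines the execution. At most $N/(n+1)$ sources are exposed by requests, which proves statement 1.

Condition on the seed, the coins, and the first $n$ samples of the tails sources. The remaining data of different sources are still independent, and each source is still good with probability $\theta$. The execution now exposes sources one at a time, and each choice depends only on sources that are already exposed. Each newly exposed source is therefore good with probability $\theta$, and the unexposed sources keep their law. This proves statements 2 and 3. ∎

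*Proof of Theorem 4.3.* We first describe the instances and then treat policies and values.

**Instances.** Use $S'=\lfloor S/3\rfloor$ *decision* states and $K\le S/3$ *goal* states. All remaining states are *sinks*, so there are at least $K$ sinks. Rewards are one in goal states and zero elsewhere. Goals and sinks move nominally to a fixed sink under all actions. The initial distribution is uniform on the decision states.

Under every policy, the robust value is zero at sinks, one at goals, and nonnegative at decision states. An action of a decision state will have a nominal distribution $p$ supported on goals and sinks. Its response is $\gamma F(\xi)$, where

$$F(\xi)=\sum_{i\text{ goal}}(p_i-\xi)_+.$$

Indeed, nature can remove at most $\min\{p_i,\xi\}$ from goal $i$, and it can move that amount to a separate sink for each $i$.

We use two pairs of priors. Each has parameters $t_0,t_1,t_2,n$ with $t_2\le4t_1/\alpha$, satisfies the hypothesis of Lemma 4.2, and guarantees

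$$\text{bad: }F(t_0)\le\alpha;\qquad\text{good: }F(t_2)\le\alpha\ \text{ and }\ F(\xi)\ge1-\alpha-\alpha\xi/t_1\ \text{ for all }\xi\ge0.\tag{4}$$

For each pair we set $h=\lceil\kappa/t_1\rceil$ and choose an integer $J$ with

$$h/\alpha^2\le J\le A,\qquad Jt_0\le\kappa/2.\tag{5}$$

*Pair I.* Take the priors of Lemma 4.1 on $K=\lfloor\min\{S/3,A/\kappa\}\rfloor$ goals. For large $C$, we have $K\ge K_0$ and $\kappa K\ge8/\alpha^2$. Set

$$t_0=\frac2K,\qquad t_1=\frac{\alpha b}{2K}=\frac{8}{\alpha^2K},\qquad t_2=\frac{2b}K.$$

Property (4) holds because at most $2K/b$ coordinates have $p_i\ge b/(2K)$. Since $\kappa\ge t_1$, the choice $J=h/\alpha^2$ lies in $[\kappa K/8,\kappa K/4]$ and satisfies (5).

*Pair II.* Take $K=1$. A bad action moves to a sink, and a good action moves to the goal. Set $n=0$, $(t_0,t_1,t_2)=(0,\alpha,1)$, and $J=A$. Then (4) holds, and (5) holds for large $C$.

**Policies.** Take either pair. In each decision state, make $J$ of the actions independent sources with $\theta=h/(\alpha J)\le\alpha$. The other actions move to a sink. Suppose that $N\le\alpha^3S'J(n+1)$. All expectations below include the random instance.

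The number of good actions in a state is binomial with mean $h/\alpha$. By Chebyshev's inequality, it is at least $h$ with probability at least $1-4\alpha$. By (4), the uniform policy on $h$ good actions earns at least

$$\gamma\Big(1-\alpha-\frac{\alpha\kappa}{ht_1}\Big)\ge\gamma(1-2\alpha).$$

Thus $\mathbb E\rho^\star\ge\gamma(1-6\alpha)$.

Let $X_s$ count the exposed actions in state $s$, and let $Y_s$ count the exposed good ones. By Lemma 4.2, the average of $\mathbb EX_s$ over decision states is at most $2\alpha^3J$, and $\mathbb EY_s=\theta\,\mathbb EX_s$.

Call $s$ *exceptional* if $Y_s>\kappa/(2t_2)$. Since $Y_s$ is an integer and $t_2\le4t_1/\alpha$, an exceptional state has

$$Y_s\ge\max\{1,\kappa/(2t_2)\}\ge\alpha h/16.$$

By Markov's inequality, $s$ is exceptional with probability at most $16\,\mathbb EX_s/(\alpha^2J)$. The average of these probabilities is at most $32\alpha$.

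In a state that is not exceptional, nature can assign $t_0$ to every bad source and $t_2$ to every exposed good source. By (5), this costs at most $\kappa$. For the returned policy $\pi$, property (4) therefore gives

$$v^\pi_s/\gamma\le\alpha+\pi_s(\text{unexposed good actions})+\mathbf 1\{s\text{ is exceptional}\}.$$

The view determines $\pi$, so the middle term has mean at most $\theta\le\alpha$ by Lemma 4.2. Hence $\mathbb E\rho(\pi)\le34\alpha\gamma$, and

$$\mathbb E[\rho^\star-\rho(\pi)]\ge\gamma(1-40\alpha)=0.6\,\gamma.$$

However, the gap never exceeds $\gamma$. An algorithm that succeeds with probability $2/3$ has expected gap at most $\frac23\cdot\frac\gamma4+\frac\gamma3=\frac\gamma2$. This is a contradiction, so $N>\alpha^3S'J(n+1)$.

Pair I now gives

$$N=\Omega\Big(\frac{S\kappa K^2}{\log K}\Big)=\Omega\Big(\frac{S\min\{\kappa S^2,\,A^2/\kappa\}}{\log S}\Big),$$

and Pair II gives $N=\Omega(SA)$. Together they prove statement 1.

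**Values.** First use Pair I with one source per decision state and $\theta=1/2$. In each such state, $J$ actions share the distribution of the source, and the others move to a sink. By (4) and (5), the optimal value is at least $\gamma(1-2\alpha)$ if the source is good and at most $\gamma\alpha$ if it is bad. No estimate is within $\epsilon$ of both ranges.

If $N\le\alpha S'(n+1)$, then Lemma 4.2 and Markov's inequality show that all sources are exposed with probability at most $2\alpha$. Otherwise, the type of the first unexposed source is a fair coin given the view. The success probability is then at most $1/2+2\alpha<2/3$. Therefore

$$N=\Omega(S\min\{S,A/\kappa\}/\log S).\tag{6}$$

Next, start from the instance in which every action of every decision state moves to a sink. Choose a uniformly random decision state and a uniformly random set of $h=\lceil\kappa/\alpha\rceil\le A$ of its actions, and redirect those actions to a goal. The value of that state rises from $0$ to at least $\gamma(1-\kappa/h)\ge\gamma(1-\alpha)$. No output is correct for both instances.

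Run the algorithm on both instances with the same seed. Both runs succeed with probability at least $1/3$, so they differ with probability at least $1/3$. They can differ only if the run on the original instance requests a redirected pair, which has probability at most $Nh/(S'A)$. Therefore

$$N=\Omega(SA/\max\{1,\kappa\}).\tag{7}$$

If $\kappa\ge1$, then (7) proves statement 2. If $\kappa<1$, then statement 2 follows from (6) and (7), because $A+\min\{S,A/\kappa\}\ge\Phi_{\rm val}$. ∎
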